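# Density-Scaled Filtered Complexes Below the Coverage Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hickok proved that the density-scaled Čech complex of $N$ random points on a closed $n$-manifold $M$ is homotopy-equivalent to $M$ between the coverage radius and the convexity radius. At unit volume, this interval starts at order $(\log N/N)^{1/n}$, and the construction uses the true density. We remove both the logarithm and the use of the true density. We define a density estimator whose density-scaled Čech complex is, with high probability, homotopy-equivalent to $M$ at every filtration level in $[CN^{-1/n},b]$. Here $C$ depends only on $n$, the constant $b>0$ does not depend on $N$, and the density need only be continuous and positive. For a smooth density, $b$ can be any number below the convexity radius, at the cost of a larger $C$. The ratio of the endpoints has order $N^{1/n}$, which is optimal among all metrics on $M$. The true density does not attain this order. At the start of the interval, our complex has $O(N)$ simplices in each dimension. We prove the same results for Vietoris–Rips complexes and for complexes that are computed from the point cloud alone.

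## 1 Introduction

A filtered complex is most informative about a sampled manifold when it has the correct homotopy type over a long range of scales. Rescaling a metric multiplies all filtration levels by the same number, so the meaningful measure of such a range $[r_0,r_1]$ is the ratio $r_1/r_0$.

Suppose that $N$ points are drawn from a smooth positive density $f$ on a closed, connected, $n$-dimensional Riemannian manifold $(M,g)$. Hickok [11] builds the Čech complex in the metric $(\alpha(N)f)^{2/n}g$, in which the sample is uniform. Her convergence theorem [11, Section 4] shows that this complex is homotopy-equivalent to $M$ between the coverage radius and the convexity radius. These radii tend to $0$ and $\infty$, respectively, provided that
$$\alpha(N)\to\infty,\qquad \alpha(N)=o(N/\log N). \tag{1}$$
Their ratio has order $(N/\log N)^{1/n}$.

The logarithm comes from rare empty regions, which we call *holes*. Neighboring points are typically about $N^{-1/n}$ apart, but the largest hole has radius of order $(\log N/N)^{1/n}$. The true density carries no information about where the holes are. An estimated density can carry this information, and it can shrink the holes. The difficulty is that shrinking them creates shortcuts. A row of holes, for example, can become a channel along which balls are stretched. Balls then need not be convex, and the Nerve Theorem no longer applies.

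### 1.1 Contributions

We define a density estimator $\hat f$ that shrinks every hole while keeping balls of every radius nearly round. It is computed from the point cloud and the dimension $n$. It agrees with a kernel estimator outside a set of small measure. The resulting complexes have the following properties.

1. **Convergence.** The density-scaled Čech complex of $\hat f$ is homotopy-equivalent to $M$ throughout an interval $[CN^{-1/n},b]$, for every continuous positive density (Theorem 1). Consequently, the second condition in (1) can be weakened to $\alpha(N)=o(N)$. The same holds for the Vietoris–Rips complex.
2. **Optimality.** No metric on $M$ gives a ratio of larger order than $N^{1/n}$. No metric that is uniformly bi-Lipschitz to $g$, such as the one given by the true density, gives a ratio of larger order than $(N/\log N)^{1/n}$ (Theorem 2).
3. **Linear size.** At the start of the interval, the expected number of simplices of each fixed dimension is $O(N)$ (Proposition 1).
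4. **Computability.** The convergence theorem also holds when distances are replaced by shortest-path distances in a finite graph built from the sample (Theorem 3). For the implementation in [11], stability was proved, but convergence was not.

### 1.2 Related Work

For a fixed metric, the homology of a random Čech complex matches that of $M$ only when the average degree has order at least $\log N$; see Bobrowski and Oliveira [6] and the sharp thresholds of Bobrowski [4]. Müller and Stehlík [17] obtained homotopy equivalences for Vietoris–Rips complexes of smooth Euclidean domains at radii of order $(\log N/N)^{1/n}$. Other local scalings were studied in [3, 12]. Linear-size approximations of a filtration can be obtained by subsampling [19], but they change birth and death times only by bounded factors, so they retain the logarithm.

The closest result below the coverage threshold that we know of is due to Gorski [10]. He recovers $H_1(M)$ from a random geometric graph of bounded average degree by dividing out its short cycles. His theorem holds throughout the supercritical phase. We need a large constant degree, but we recover the whole homotopy type, and we do so with a Čech or Vietoris–Rips complex.

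Our proofs borrow several ideas. We group holes into islands by the hierarchical method of Gács [9], in a form close to that of Durand, Romashchenko, and Shen [8]. Lemma 5 is a variable-scale relative of Latschev's theorem [14]. Like the arguments of Majhi [16] and Komendarczyk [13], its proof uses centers of nested simplices. The first part of Theorem 2 is an application of the width inequality of [15]. A Euclidean counterpart appears in [5], and widths were used to bound persistence in [1]. Our graph distances follow the analysis of Isomap [2], with the edge weights of [11].

### 1.3 Organization

Section 2 fixes notation, and Section 3 defines the estimator. We prove convergence in Section 4, and we treat optimality and size in Section 5. Section 6 concerns the computed complexes, and Section 7 discusses limitations. Two auxiliary lemmas are proved in the Appendix.

## 2 Background

### 2.1 Density-Scaled Filtered Complexes

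Throughout, $M\subset\mathbb R^m$ is a smooth, closed, connected submanifold of dimension $n\ge1$, with induced metric $g$ and Riemannian distance $d_g$. By Nash's embedding theorem, this covers every closed connected Riemannian manifold. The point cloud $X=\{x_1,\dots,x_N\}$ consists of independent samples from a continuous density $f:M\to(0,\infty)$.

Given a metric on $M$, a subset $\sigma\subseteq X$ is a simplex of the *Čech complex* $\check C_r$ if it lies in a closed ball of radius $r$ centered in $M$. It is a simplex of the *Vietoris–Rips complex* $\mathrm{VR}_r$ if its diameter is at most $2r$. Thus
$$\check C_r\subseteq \mathrm{VR}_r\subseteq\check C_{2r}. \tag{2}$$

For a continuous function $q:M\to(0,\infty)$, let $d_q$ be the distance function of $q^{2/n}g$. We write $\mathrm{D\check C}(q)$ and $\mathrm{DVR}(q)$ for the corresponding filtered complexes. The complexes of [11] are those with $q=\alpha(N)f$. Multiplying $q$ by $\alpha$ multiplies all filtration levels by $\alpha^{1/n}$.

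**Definition 1.** A filtered complex $\mathcal K$ *recovers $M$ on* $[r_0,r_1]$ if $\mathcal K_r\simeq M$ for every $r\in[r_0,r_1]$ and all inclusions between these complexes are homotopy equivalences.

Constants $c_n,C_n>0$ depend only on $n$ and may change from line to line. Unless we say otherwise, other constants may depend on $M$, $f$, and the parameters of the estimator, but not on $N$. We always take $N$ to be sufficiently large.

### 2.2 Riemannian Geometry

Let $d$ be the distance function of a smooth Riemannian metric on $M$, with closed balls $B(x,s)$. A set is *strongly convex* if any two of its points are joined by a unique minimizing geodesic and this geodesic stays in the set. Let $R$ be smaller than the convexity radius, so that all balls of radius at most $R$ are strongly convex. By [7, Lemma 2.3 and Theorem 2.6], $2R$ is smaller than the injectivity radius and $d(w,\cdot)^2$ has positive-definite Hessian on $B(w,R)$. By compactness, there is a $\kappa\in(0,1]$ such that
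$$\operatorname{Hess}d(w,\cdot)^2\ge2\kappa\quad\text{on }B(w,R)\text{ for all }w\in M. \tag{3}$$
If $R$ is small enough, then one can take $\kappa=1/2$.

## 3 Our Density Estimator

The estimator has parameters $\varepsilon\in(0,1/30]$ and $A\ge1$. Set
$$Q=2^{1/\varepsilon},\quad a=AN^{-1/n},\quad \ell_j=aQ^{j(j+1)},\quad\gamma_j=aQ^{(j+1)^2},\quad J=\lceil\log_2\log N\rceil .$$
Then $\gamma_j/\ell_j=\ell_{j+1}/\gamma_j=Q^{j+1}$, $Q^{1/3}>1000$, and $\ell_J=N^{-1/n+o(1)}$.

### 3.1 Locating the Holes

Fix a smooth even function $K\ge0$ that is supported in $[-1,1]$ and satisfies $\int_{\mathbb R^n}K(|v|)\,dv=1$. We start from the kernel estimator of [18],
$$\tilde f(y)=\frac1{Nh^n}\sum_{i=1}^NK\Big(\frac{|y-x_i|}{h}\Big),\qquad h=N^{-1/(n+4)},$$
and we write $\delta(y,y')=\max\{\tilde f(y),\tilde f(y')\}^{1/n}|y-y'|$.

To look inside holes without knowing $M$, we use the set of *probes*
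$$Y=\Big\{\tfrac12(x+x') : x,x'\in X,\ |x-x'|\le N^{-3/(4n)}\Big\}\supseteq X .$$
Let $H_j=\{y\in Y:\delta(y,x)>2^ja\text{ for all }x\in X\}$. Define $Z_0=H_0$ and
$$Z_{j+1}=H_{j+1}\cup\{y\in Z_j:\ 100\ell_j<\delta(y,y')\le\ell_{j+1}\text{ for some }y'\in Z_j\}.$$
These sets decrease with $j$. A probe passes to the next level if its hole is large or if it is not part of an isolated cluster.

For $0\le j<J$, let $S_j$ be a maximal subset of $Z_j\setminus Z_{j+1}$ whose distinct points satisfy $\delta>100\ell_j$. We choose it greedily in lexicographic order. By the definition of $Z_{j+1}$,
$$\delta(c,c')>\ell_{j+1}\quad\text{for distinct }c,c'\in S_j. \tag{4}$$

### 3.2 Shrinking the Holes

Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1/3]$, $\chi=0$ on $[2/3,\infty)$, and $|\chi'|\le4$. For $v\in[0,\infty]$, put
$$U_j(v)=(j+1)(\log2)\;\chi\Big(\frac{\log(v/\ell_j)}{(j+1)\log Q}\Big).$$
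This function is nonincreasing, equals $(j+1)\log2$ for $v\le1000\ell_j$, and vanishes for $v\ge\gamma_j/1000$. It satisfies $|U_j'(v)|\le4\varepsilon/v$.

**Definition 2.** The *hole-corrected density estimator* is
$$\hat f=e^{-nu}\tilde f,\qquad u=\sum_{j<J}u_j,\qquad u_j(y)=\sum_{c\in S_j}U_j\big(\tilde f(c)^{1/n}|y-c|\big).$$

We do not normalize $\hat f$, because doing so would only rescale the filtration.

## 4 Convergence Properties

From now on, $A=A(n,\varepsilon)$ is the constant provided by Lemma 1 below, and $C=A/\varepsilon$.

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ such that the following statements hold for $\varepsilon\le\varepsilon_0$.*

1. *For every $M$ and every continuous positive density $f$, there is a $b>0$ such that, with probability $1-O(N^{-2})$, the complex $\mathrm{D\check C}(\hat f)$ recovers $M$ on $[CN^{-1/n},b]$ and $\mathrm{DVR}(\hat f)$ recovers $M$ on $[\frac12CN^{-1/n},\frac12b]$.*
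2. *If $f$ is smooth, then $b$ can be any positive number below the convexity radius of $f^{2/n}g$, provided that $\varepsilon$ is sufficiently small in terms of $M$, $f$, and $b$.*

For $\varepsilon=\varepsilon_0$, the constant $C$ and the parameters of the estimator depend only on $n$. Rescaling and the Borel–Cantelli lemma give the following statement in the normalization of [11].

**Corollary 1.** *Suppose that $\alpha(N)\to\infty$ and $\alpha(N)=o(N)$. Almost surely, for all large $N$, both $\mathrm{D\check C}(\alpha(N)\hat f)$ and $\mathrm{DVR}(\alpha(N)\hat f)$ recover $M$ on a deterministic interval whose endpoints tend to $0$ and $\infty$.*

We now fix notation for the proof. Choose a smooth function $f_0>0$ on $M$ with $|\log(f/f_0)|\le\varepsilon/2$, and take $f_0=f$ if $f$ is smooth. Write
$$d=d_{f_0},\qquad d'=d_{\hat f}.$$
Balls $B(x,s)$, lengths, and geodesics refer to $d$ unless we say otherwise.

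Let $t=N^{-1/n}/\log N$, and let $T$ be the closed Euclidean $t$-neighborhood of $M$. For $y\in T$, let $\bar y$ be the nearest point of $M$. By Lemma 6 in the Appendix, with probability $1-O(N^{-2})$,
$$\sup_{y\in T}|\tilde f(y)-f(\bar y)|=o(1),\qquad d_H(Y,M)\le t, \tag{5}$$
where the $o(1)$ bound is deterministic and $d_H$ is the Euclidean Hausdorff distance. Let $\mathcal E$ be the event that (5) holds and $Z_J=\emptyset$.

When (5) holds, we have $|\log(\tilde f(y)/f_0(\bar y))|\le\varepsilon$ on $T$. We also have $t=o(a)$, and $d(z,z')/(f_0(z)^{1/n}|z-z'|)\to1$ uniformly as $|z-z'|\to0$. This gives the following comparison. Let $y,y'\in T$, and let $D$ be either $\delta(y,y')$ or $\tilde f(y)^{1/n}|y-y'|$. If $\min\{D,d(\bar y,\bar y')\}\le3\ell_J$, then
$$D\le2d(\bar y,\bar y')+a/10,\qquad d(\bar y,\bar y')\le2D+a/10. \tag{6}$$

*Proof of Theorem 1.* Let $\omega=\omega(\varepsilon)$ be the function in Lemma 3. We first choose constants such that $R$ and $\kappa$ are as in Section 2.2 and
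$$0<\eta\le\kappa/1000,\qquad\max\{\varepsilon,\omega\}\le10^{-4}\eta,\qquad e^\eta(b+\eta R)\le R. \tag{7}$$
For part 1, take $\kappa=1/2$ and $\eta=1/2000$, which determines $\varepsilon_0$. After choosing $f_0$, take $R$ small and $b=R/2$. For part 2, take $R$ between $b$ and the convexity radius, and then choose $\kappa$, $\eta$, and $\varepsilon$ in this order.

By Lemma 1, $\mathbb P[\mathcal E]=1-O(N^{-2})$. Assume that $\mathcal E$ holds. By Lemma 2, the functions $(4a-d'(x,\cdot))_+$ with $x\in X$ have positive sum. Normalize them to a partition of unity $\pi=(\pi_x)_{x\in X}$.

Let $r\in[a/\varepsilon,b]$, so that $4a\le\eta r/2$, and let $\rho$ be the function given by Lemma 4. By parts (a) and (d) of that lemma, $\rho$ and $\pi$ satisfy the hypotheses of Lemma 5. By parts (b) and (c), $\mathrm{D\check C}(\hat f)_r$ is of Čech type and $\mathrm{DVR}(\hat f)_{r/2}$ is of Rips type in the sense of Definition 3. In the Čech case, the witness of a simplex is the center of a $d'$-ball of radius $r$ that contains it.

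Lemma 5 shows that $\pi$ is a homotopy equivalence from $M$ to each of these complexes. Because $\pi$ does not depend on $r$, the inclusions are also homotopy equivalences. ∎

### 4.1 The Coverage Radius

We compare the sets $Z_j$ with sets that do not involve $\tilde f$ or $Y$. Let $X'=\{x_2,\dots,x_N\}$. (Omitting $x_1$ will be useful in Section 5.) Put $H_j^*=\{z\in M:X'\cap B(z,2^ja/3)=\emptyset\}$, $Z_0^*=H_0^*$, and
$$Z^*_{j+1}=H^*_{j+1}\cup\{z\in Z_j^*:\ 40\ell_j<d(z,z')<3\ell_{j+1}\text{ for some }z'\in Z_j^*\}.$$
When (5) holds, (6) and induction show that $\bar y\in Z_j^*$ for all $y\in Z_j$ and $j\le J$.

**Lemma 1.** *There is an $A=A(n,\varepsilon)$ such that*
$$\mathbb P[Z_j^*\cap B(x,\ell_j)\ne\emptyset]\le2\exp(-3\cdot2^j)\qquad\text{for all }x\in M\text{ and }0\le j\le J.$$
*Consequently, $\mathbb P[\mathcal E]=1-O(N^{-2})$.*

*Proof.* A Poisson process of intensity $\frac N2f\,dV$ can be coupled to be a subset of $X'$, except with probability $e^{-cN}\le\exp(-3\cdot2^J)$. Removing points enlarges every $Z_j^*$. We may therefore replace $X'$ by this process and prove the bound without the factor $2$. Let $p_j$ be the supremum over $x$ of the resulting probability.

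Because $\ell_J\to0$, volumes and covering numbers of balls of radius at most $10\ell_J$ agree with their Euclidean values up to factors that depend only on $n$. If $H_j^*$ meets $B(x,\ell_j)$, then some point of a fixed $(a/12)$-net of this ball is the center of an empty ball of radius $2^ja/4$. This has probability at most $C_nQ^{nj(j+1)}\exp(-\beta2^j)$, where $\beta=c_nA^n$.

By induction, whether $z\in Z_j^*$ depends only on the process in $B(z,4\ell_j)$. For $j\ge1$, cover $B(x,4\ell_j)$ by at most $C_nQ^{2nj}$ balls of radius $\ell_{j-1}$. If $Z_j^*\setminus H_j^*$ meets $B(x,\ell_j)$, then $Z_{j-1}^*$ meets two of these balls whose centers are more than $38\ell_{j-1}$ apart. These two events depend on disjoint regions, so they are independent. Hence there is a $G=G(n,\varepsilon)>0$ such that
$$p_0\le e^{G-\beta},\qquad p_j\le\tfrac12e^{Gj^2}\big(p_{j-1}^2+e^{-\beta2^j}\big).$$
Induction gives $p_j\le\exp(-\beta_j2^j)$, where
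$$\beta_j=\beta-G-G\sum_{i=1}^ji^22^{-i}\ge\beta-7G.$$
Choose $A$ so that $\beta\ge7G+3$. For the last statement, cover $M$ by $O(N)$ balls of radius $\ell_J$ and use $2^J\ge\log N$. ∎

**Lemma 2.** *On $\mathcal E$, we have $d'(z,X)<4a$ for every $z\in M$.*

*Proof.* Choose $y\in Y$ with $|y-z|\le t$, so that $d(z,\bar y)\le a/10$. Let $i\le J$ be the least index with $y\notin Z_i$. Then $y\notin H_i$, so (6) gives an $x\in X$ with $d(z,x)\le3\cdot2^ia$.

We claim that $u\ge i\log2$ on a minimizing geodesic from $z$ to $x$. This is clear if $i=0$. If $i=j+1$, then $y\in Z_j\setminus Z_{j+1}$, so $\delta(c,y)\le100\ell_j$ for some $c\in S_j$. By (6) and $2^ja\le\ell_j$, every point $z'$ of the geodesic satisfies $d(\bar c,z')\le210\ell_j$. Hence $\tilde f(c)^{1/n}|z'-c|\le1000\ell_j$, which proves the claim.

It follows that $d'(z,x)\le e^\varepsilon2^{-i}d(z,x)<4a$. ∎

### 4.2 The Shape of Balls

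The next lemma says that on every ball, $d'$ is close to a constant multiple of $d$. The constant depends on the ball.

**Lemma 3.** *There is a function $\omega=O(\varepsilon\log(1/\varepsilon))$ of $\varepsilon$ alone with the following property. On $\mathcal E$, for all $x\in M$ and $s>0$, there is a $\lambda>0$ such that*
$$|d'(y,z)-\lambda d(y,z)|\le\omega\lambda s\qquad\text{for all }y,z\in B(x,s).$$
*If $s>\ell_J$, then one can take $\lambda=1$.*

*Proof.* Let $P_j=\{\bar c:c\in S_j\}$. For $j\ge J$, set $P_j=\emptyset$ and $u_j=0$.

*Step 1: A single level.* By (4) and (6), distinct points of $S_j$ project to points that are more than $\ell_{j+1}/3$ apart. The balls $B(p,\gamma_j)$ with $p\in P_j$ are therefore at least $\ell_{j+1}/4$ apart. We call them the *level-$j$ balls*. By (6), the term of $u_j$ that belongs to $c$ vanishes at $y\in T$ unless $\bar y\in B(\bar c,\gamma_j)$.

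On this ball, let $D(z)=\tilde f(c)^{1/n}|z-c|$. The gradient of $D$ has norm at most $2$. By (6), $\max\{D(z),a\}$ and $\max\{d(z,\bar c),a\}$ differ by a factor of at most $3$. The properties of $U_j$ now show that, on all of $M$,
$$u_j\text{ is }\frac{8\varepsilon}{\ell_j}\text{-Lipschitz},\qquad|u_j(z)-U_j(d(z,P_j))|\le5\varepsilon. \tag{8}$$

*Step 2: Fine levels create no long shortcuts.* Let $W_j$ be the union of the balls of all levels below $j$. Put
$$\theta_j=1-12\sum_{i=1}^jQ^{-i},\qquad e_0=0,\qquad e_j=4\gamma_{j-1}\le\gamma_j\quad(j\ge1).$$
We claim that every rectifiable path whose endpoints are at distance $D$ has length at least $\theta_jD-e_j$ outside $W_j$. This is clear for $j=0$. Assume that it holds for $j$.

Follow the path until it meets a level-$j$ ball, skip to its last visit to that ball, and repeat with the remaining balls. If there are $\nu$ skips, then $\nu+1$ subpaths remain, and they avoid the level-$j$ balls except at their endpoints. Let $\Sigma$ be the sum over these subpaths of the distance between their endpoints. All of them except the first and last join distinct balls. Thus
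$$\Sigma\ge(\nu-1)\ell_{j+1}/4,\qquad D\le\Sigma+2\nu\gamma_j.$$
With $q=\gamma_j/\ell_{j+1}=Q^{-(j+1)}$, we obtain $\nu\gamma_j\le\gamma_j+4q\Sigma$ and $D\le(1+8q)\Sigma+2\gamma_j$. By the induction hypothesis, the length outside $W_{j+1}$ is at least
$$\theta_j\Sigma-(\nu+1)\gamma_j\ge(\theta_j-4q)\Sigma-2\gamma_j\ge(\theta_j-12q)D-4\gamma_j.$$
This proves the claim.

*Step 3: The choice of $\lambda$.* Let $k\ge0$ be the least index with $s\le\ell_{k+1}/100$. Put
$$\mu=U_k(d(x,P_k)+4s),\qquad\lambda=\exp\Big(-\mu-\sum_{j>k}u_j(x)\Big).$$
If $s>\ell_J$, then $k\ge J$ and $\lambda=1$.

Let $z\in B(x,4s)$. By (8), we have $\sum_{j>k}|u_j(z)-u_j(x)|\le\varepsilon$ and $u_k(z)\ge\mu-5\varepsilon$. If $d(z,P_k)\ge\varepsilon s$, then $d(x,P_k)+4s\le(1+8/\varepsilon)\,d(z,P_k)$, and so
$$u_k(z)\le\mu+5\varepsilon+4\varepsilon\log(1+8/\varepsilon).$$
The $d'$-length of a path is the integral of $\varphi=(\hat f/f_0)^{1/n}$ along it. Let $W=W_k\cup\bigcup_{p\in P_k}B(p,\varepsilon s)$. The terms $u_j$ with $j<k$ are nonnegative and vanish outside $W_k$. Therefore
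$$\varphi\le e^{7\varepsilon}\lambda\ \text{ on }B(x,4s),\qquad\varphi\ge e^{-7\varepsilon}(1+8/\varepsilon)^{-4\varepsilon}\lambda\ \text{ on }B(x,4s)\setminus W. \tag{9}$$

*Step 4: Distances.* Let $y,z\in B(x,s)$. A minimizing geodesic between them stays in $B(x,2s)$, so $d'(y,z)\le e^{7\varepsilon}\lambda d(y,z)$.

For the lower bound, consider a path in $B(x,4s)$ whose endpoints are at distance $D\le8s$. At most one ball $B(p,\varepsilon s)$ with $p\in P_k$ meets $B(x,4s)$. Skip this ball as in Step 2, and apply the claim to the at most two remaining subpaths. The minimality of $k$ gives $e_k\le400s/Q$, and we have $\theta_k\ge1-24/Q$. The length of the path outside $W$ is therefore at least
$$\theta_k(D-2\varepsilon s)-2e_k\ge D-(2\varepsilon+1000/Q)s.$$
Any path from $y$ to $z$ either stays in $B(x,4s)$ or has an initial subpath in this ball with $D\ge3s\ge d(y,z)$. In both cases, (9) shows that its $d'$-length is at least
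$$e^{-7\varepsilon}(1+8/\varepsilon)^{-4\varepsilon}\lambda\,\big(d(y,z)-(2\varepsilon+1000/Q)s\big).$$
The lemma follows because $d(y,z)\le2s$. ∎

**Lemma 4.** *Assume $\mathcal E$ and (7). For each $r\in(0,b]$, there is a function $\rho:M\to(0,e^{-\eta}R]$ such that for all $x,y\in M$:*

- *(a) if $d(x,y)\le10\rho(x)$, then $e^{-\eta}\le\rho(y)/\rho(x)\le e^\eta$;*
- *(b) if $d(x,y)\le e^{-\eta}\rho(x)$, then $d'(x,y)\le(1-\eta/2)r$;*
- *(c) if $d'(x,y)\le(1+\eta/2)r$, then $d(x,y)\le e^\eta\rho(x)$;*
- *(d) if $d'(x,y)\le\eta r/2$, then $d(x,y)\le\eta\rho(x)$.*

*Proof.* Let $\rho(x)=\min\{d(x,y):d'(x,y)\ge r\}$. By Lemma 3 with $s=R$, a point at distance $r+\omega R$ from $x$ has $d'$-distance at least $r$ from $x$. Thus $0<\rho(x)\le b+\omega R\le e^{-\eta}R$. By continuity, a minimizer $y$ has $d'(x,y)=r$.

Apply Lemma 3 with $s=20\rho(x)$. For a minimizer, it gives $|r-\lambda\rho(x)|\le20\omega\lambda\rho(x)$, and in particular $\lambda\rho(x)\le2r$. Hence
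$$\Big|\frac{d'(y,z)}r-\frac{d(y,z)}{\rho(x)}\Big|\le(20+800)\,\omega\,\frac{\lambda\rho(x)}r\le\frac\eta4\qquad\text{for }y,z\in B(x,20\rho(x)). \tag{10}$$
If $y\in B(x,10\rho(x))$, then every path from $y$ that leaves $B(y,3\rho(x))$ has $d'$-length greater than $2r$, by (10). Thus (10) applies to all $z$ with $d'(y,z)\le2r$. Taking $z$ to be a minimizer for $\rho(y)$ proves (a). Taking $y=x$ proves (b)–(d). ∎

### 4.3 Reconstruction at a Variable Scale

The $d'$-balls need not be convex, so we need a substitute for the Nerve Theorem.

**Definition 3.** Let $\mathcal K$ be a simplicial complex with vertex set $X$, and let $\rho:M\to(0,\infty)$. Write $X_z=X\cap B(z,e^{-\eta}\rho(z))$.

- $\mathcal K$ is of *Čech type* if every $X_z$ is a simplex and every simplex $\sigma$ has a *witness* $w\in M$, meaning that $\sigma\subseteq B(w,e^\eta\rho(w))$ and $\sigma\cup X_w\in\mathcal K$.
- $\mathcal K$ is of *Rips type* if it is the clique complex of a graph in which each $x\in X$ is adjacent to all other points of $X_x$ and to no point outside $B(x,e^\eta\rho(x))$.

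**Lemma 5.** *Let $R$ and $\kappa$ be as in Section 2.2, and let $0<\eta\le\kappa/1000$. Suppose that $\rho:M\to(0,e^{-\eta}R]$ satisfies Lemma 4(a). Let $(\pi_x)_{x\in X}$ be a continuous partition of unity such that $\pi_x(z)>0$ implies $d(x,z)\le\eta\rho(z)$. If $\mathcal K$ is of Čech type or Rips type, then $\pi:M\to|\mathcal K|$ is a homotopy equivalence.*

*Proof.* In both cases, $\operatorname{supp}\pi(z)=\{x:\pi_x(z)>0\}$ is a simplex, so $\pi$ maps into $|\mathcal K|$.

For each simplex $\sigma$, choose a smallest enclosing ball, with center $c(\sigma)$ and radius $\operatorname{rad}\sigma$. By Lemma 7 in the Appendix,
$$\sigma\subseteq B(w,s)\text{ and }s\le R\quad\Longrightarrow\quad d(w,c(\sigma))^2+\kappa(\operatorname{rad}\sigma)^2\le s^2. \tag{11}$$
We define $F:|\mathcal K|\to M$ by induction on dimension. Send the barycenter of $\sigma$ to $c(\sigma)$. Send the segment from the barycenter to $p\in\partial\sigma$ to the minimizing geodesic from $c(\sigma)$ to $F(p)$. Each simplex lies in a ball of radius at most $R$, and by (11) this ball contains the centers of all its faces. Thus $F$ is well defined and continuous.

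Suppose that $q$ lies in the simplex of the barycentric subdivision given by a chain $\sigma_0\subset\dots\subset\sigma_k$. By convexity, $z=F(q)$ lies in every ball of radius at most $R$ that contains $c(\sigma_0),\dots,c(\sigma_k)$. In particular, $F(\pi(y))\in B(y,\eta\rho(y))$ for all $y\in M$. Moving along geodesics therefore gives $F\pi\simeq\mathrm{id}_M$.

We claim that, for $q$ and $z$ as above,
$$\sigma_0\cup\operatorname{supp}\pi(z)\in\mathcal K. \tag{12}$$

*Case 1: $\mathcal K$ is of Čech type.* Let $w$ be a witness of $\sigma_k$, and put $\rho_0=\rho(w)$ and $s=e^\eta\rho_0$. Then $z\in B(w,s)$, so $\operatorname{supp}\pi(z)\subseteq B(z,2\eta\rho_0)$.

If $\operatorname{diam}\sigma_0>\rho_0/4$, then $\operatorname{rad}\sigma_i>\rho_0/8$ for all $i$. By (11), every $c(\sigma_i)$ lies within $s-\kappa\rho_0/130\le s-7\eta\rho_0$ of $w$, and hence so does $z$. Thus $\operatorname{supp}\pi(z)\subseteq X_w$, which gives (12).

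If $\operatorname{diam}\sigma_0\le\rho_0/4$, choose $x\in\sigma_0$. We have $d(x,c(\sigma_i))\le\operatorname{rad}\sigma_i\le s$ for all $i$, so $d(x,z)\le s$. The midpoint $v$ of $x$ and $z$ lies in $B(w,s)$. The set in (12) lies within $s/2+\rho_0/4\le e^{-\eta}\rho(v)$ of $v$, so it is contained in the simplex $X_v$.

*Case 2: $\mathcal K$ is of Rips type.* Let $x\in\sigma_0$ and $s=e^\eta\rho(x)$. Each $\sigma_i$ lies in $B(x,s)$ and satisfies $\operatorname{rad}\sigma_i\ge d(x,c(\sigma_i))$. By (11),
$$d(x,c(\sigma_i))\le s/\sqrt{1+\kappa}\le(1-\kappa/4)s.$$
The same bound holds for $d(x,z)$, so $\operatorname{supp}\pi(z)\subseteq X_x$. This is true for every $x\in\sigma_0$, and $\mathcal K$ is a clique complex. Hence (12) holds.

Finally, let $p\in|\mathcal K|$ have barycentric coordinates $p_x$, and put $\mu=\frac12\max_xp_x$. Let $p^+$ and $p^-$ have coordinates proportional to $\min\{p_x,\mu\}$ and $(p_x-\mu)_+$, respectively. The maps $p\mapsto p^\pm$ are continuous and linearly homotopic to the identity.

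The largest coordinates of $p^+$ are those indexed by $\sigma_0=\{x:p_x\ge\mu\}$. Thus $\sigma_0$ is the first member of the chain that carries $p^+$, and it contains the support of $p^-$. By (12), the points $\pi F(p^+)$ and $p^-$ lie in a common simplex. A linear homotopy now gives $\pi F\simeq\mathrm{id}_{|\mathcal K|}$. ∎

## 5 Optimality and Size

We use the following consequence of the width inequality of Liokumovich, Lishak, Nabutovsky, and Rotman [15]. If a compact metric space is covered by $N$ balls of radius $r$, then it has a continuous map to a simplicial complex of dimension at most $n-1$ whose fibers have diameter at most $C_nN^{1/n}r$.

**Theorem 2.** *Let $\mathcal K$ be the Čech or Vietoris–Rips complex of $X$ for a metric $d_*$ on $M$, which may depend on $X$. Suppose that $\mathcal K$ recovers $M$ on $[r_0,r_1]$, where $r_0>0$.*

1. *We always have $r_1/r_0\le C_nN^{1/n}$.*
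2. *For each $L\ge1$, there is a $c>0$ such that the following holds with probability tending to $1$. Whenever $L^{-1}d_g\le d_*\le Ld_g$, either $r_1<3L^2r_0$ or $r_0\ge c(\log N/N)^{1/n}$. In particular, $r_1/r_0=O((N/\log N)^{1/n})$.*

*Proof.* We use coefficients in $\mathbb Z/2$, so the map $H_n(\mathcal K_{r_0})\to H_n(\mathcal K_{r_1})$ is nonzero.

*Part 1.* Embed $(X,d_*)$ isometrically in $(\mathbb R^N,\|\cdot\|_\infty)$. Let $V_r$ be the union of the closed balls of radius $r$ around $X$. These balls are cubes, and cubes that meet pairwise have a common point. The Nerve Theorem therefore gives $V_r\simeq\mathrm{VR}_r$, compatibly with inclusions.

Apply the width inequality to $V_{r_0}$, and put $\Delta=C_nN^{1/n}r_0$. Pull back the open stars of a fine subdivision of the target complex. This gives a finite open cover of $V_{r_0}$, of multiplicity at most $n$, by sets of diameter at most $2\Delta$. Choose a point $v_i$ in each set and a subordinate partition of unity $(\psi_i)$.

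The map $z\mapsto\sum_i\psi_i(z)v_i$ factors through a complex of dimension at most $n-1$. It is linearly homotopic to the inclusion inside $V_{r_0+2\Delta}$. Thus $H_n(\mathrm{VR}_{r_0})\to H_n(\mathrm{VR}_{r_0+2\Delta})$ is zero. By (2), $r_1<2r_0+4\Delta$.

*Part 2.* Let $s_0=c'(\log N/N)^{1/n}$, with $c'$ so small that every $d_g$-ball of radius $s_0$ has probability at most $(\log N)/(4N)$. We can choose at least $c''N/\log N$ disjoint balls of this radius. A Poisson process of intensity $2Nf\,dV$ misses them independently, each with probability at least $N^{-1/2}$. It can be coupled to contain $X$ with probability tending to $1$. Hence, with probability tending to $1$, one of the balls contains no point of $X$.

On this event, for $s\le s_0$, the union of the open $d_g$-balls of radius $s$ around $X$ is a proper open subset of $M$. These balls are convex, so their nerve $\mathcal N_s$ has $H_n(\mathcal N_s)=0$. If $3Lr_0\le s_0$, then the inclusions
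$$\mathcal K_{r_0}\subseteq\mathcal N_{3Lr_0}\subseteq\mathcal K_{3L^2r_0}$$
force $r_1<3L^2r_0$. Otherwise, $r_0>s_0/(3L)$. The last statement follows because $\mathcal K_r$ is a full simplex for $r\ge L\operatorname{diam}(M,g)$. ∎

Part 2 shows that the second condition in (1) is necessary when the true density is used. The same is true for any uniformly consistent estimator. Our estimator is instead close to $f$ in $L^1$.

**Proposition 1.** *On $\mathcal E$, we have $\int_M|\hat f-f|\,dV\le C_n2^{-n/\varepsilon}+o(1)$. Moreover, fix $k\ge1$ and $\Theta>0$, and let $N_k$ be the number of $k$-simplices of $\mathrm{DVR}(\hat f)$ or $\mathrm{D\check C}(\hat f)$ at level $r=\Theta N^{-1/n}$. Then $\mathbb E[N_k\mathbf 1_{\mathcal E}]=O(N)$.*

*Proof.* The separation of $P_j$ gives $|P_j|\le C_n\ell_{j+1}^{-n}$. The set $\{u>0\}\cap M$ therefore has $d$-volume at most $C_n\sum_j(\gamma_j/\ell_{j+1})^n\le C_nQ^{-n}$. The first statement follows from this bound, (5), and $0\le\hat f\le\tilde f$.

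By (2), it suffices to prove the second statement for $\mathrm{DVR}(\hat f)$. Put $\Lambda=1+3r/a$, which does not depend on $N$. Let $I$ be the least $j\in\{0,\dots,J\}$ such that $Z_i^*$ misses $B(x_1,\Lambda\gamma_i)$ for all $j\le i<J$. The sets $Z_i^*$ are independent of $x_1$, so Lemma 1 gives
$$\mathbb P[I=j]=O\big(Q^{nj}\exp(-3\cdot2^{j-1})\big).$$

Suppose that $\mathcal E$ holds and $I=j$, and let $B_j=B(x_1,3r2^{j^2})$. For $i\ge j$, we have $\gamma_i\ge2^{j^2}a$, so $u_i=0$ on $B_j$. Hence $u\le\sum_{i<j}(i+1)\log2\le j^2\log2$ on $B_j$. Every path from $x_1$ that leaves $B_j$ then has $d'$-length greater than $2r$. All neighbors of $x_1$ therefore lie in $B_j$.

Given $x_1$, the number $|X'\cap B_j|$ is binomial with mean $O(2^{nj^2})$, so its $2k$th moment is $O(2^{2knj^2})$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\deg(x_1)^k\mathbf 1_{\mathcal E}]\le\sum_{j=0}^JO(2^{knj^2})\,\mathbb P[I=j]^{1/2}=O(1).$$
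The result follows by symmetry, because $N_k\le\sum_i\deg(x_i)^k$. ∎

## 6 Implementation

The estimator $\hat f$ does not use $M$, but the distance $d_{\hat f}$ does. We now remove this dependence. Let $\tau=N^{-1/n}/\sqrt{\log N}$. Join two probes $y,y'\in Y$ whenever $|y-y'|\le\tau$, and give the edge the weight
$$\max\{\hat f(y),\hat f(y')\}^{1/n}|y-y'|.$$
Let $\hat d$ be the shortest-path distance in this graph, which has at most $N^2$ vertices.

**Definition 4.** A set $\sigma\subseteq X$ is a simplex of the *computed Čech complex* at level $r$ if some $y\in Y$ satisfies $\hat d(y,x)\le r$ for all $x\in\sigma$. It is a simplex of the *computed Vietoris–Rips complex* at level $r$ if $\hat d(x,x')\le2r$ for all $x,x'\in\sigma$.

**Theorem 3.** *Theorem 1 and the size bound in Proposition 1 hold for the computed complexes, with the same intervals.*

*Proof.* Assume $\mathcal E$, and note that $t=o(\tau)$ and $\tau=o(a)$. Each term of $u_j$ is $O(1/\ell_j)$-Lipschitz on $\mathbb R^m$, and at most one of these terms is nonzero at any point of $T$. Together with (5), this shows that $\log\hat f$ varies by $o(1)$, uniformly, on subsets of $T$ of diameter at most $4\tau$.

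We claim that, uniformly in $y,y'\in Y$,
$$(1-o(1))\,d'(\bar y,\bar y')\le\hat d(y,y')\le(1+o(1))\,d'(\bar y,\bar y')+o(a). \tag{13}$$
The differential of the nearest-point projection has norm at most $1+o(1)$ within distance $2\tau$ of $M$. An edge therefore projects to a path whose $d'$-length is at most $1+o(1)$ times the weight of the edge. This proves the first inequality.

For the second inequality, cut a $d'$-minimizing geodesic from $\bar y$ to $\bar y'$ into arcs of $g$-length $\tau/2$ and one shorter arc. Replace each division point by a probe within distance $t$, using $y$ and $y'$ at the ends. Consecutive probes are equal or adjacent. The edge that replaces a full arc has weight at most $1+o(1)$ times the $d'$-length of that arc. The remaining edge has weight $O(\tau)=o(a)$. This proves (13).

Now let $r\in[a/\varepsilon,b]$, and take $\rho$ and $\pi$ as in the proof of Theorem 1. By (13) and Lemma 4(b), if $z\in M$ and $y\in Y$ satisfy $|y-z|\le t$, then $\hat d(y,x)\le r$ for all $x\in X_z$. By (13) and Lemma 4(c), $\hat d(y,x)\le r$ implies $x\in B(\bar y,e^\eta\rho(\bar y))$.

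The computed Čech complex at level $r$ is therefore of Čech type, with witnesses $\bar y$. The computed Vietoris–Rips complex at level $r/2$ is of Rips type. Lemma 5 applies as before. Finally, (13) shows that both computed complexes at level $r$ are contained in $\mathrm{DVR}(\hat f)_{2r}$, which gives the size bound. ∎

## 7 Conclusions and Discussion

Scaling by a suitable estimated density is asymptotically better than scaling by the true density. It increases the ratio over which the complex recovers $M$ from order $(N/\log N)^{1/n}$ to the optimal order $N^{1/n}$. It also recovers the homotopy type of $M$ at bounded average degree.

Our results are asymptotic. The constants in the proofs are very large, and we make no claim about performance on samples of practical size. The estimator also uses Euclidean distances, so it does not have the exact conformal invariance of the complexes in [11]. Two natural questions remain. Can a simpler estimator achieve the optimal order with moderate constants? How close can the average degree be to the percolation threshold, down to which $H_1(M)$ can be recovered [10]?

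## Appendix

### A.1 A Sampling Lemma

**Lemma 6.** *The estimates (5) hold with probability $1-O(N^{-2})$.*

*Proof.* Because $t=o(h)$ and $f$ is uniformly continuous, a change to normal coordinates at $\bar y$ gives $\mathbb E\tilde f(y)=f(\bar y)+o(1)$ uniformly on $T$. The variables $h^{-n}K(|y-x_i|/h)$ are bounded by $O(h^{-n})$ and have variance $O(h^{-n})$. Bernstein's inequality gives
$$\mathbb P\big[|\tilde f(y)-\mathbb E\tilde f(y)|>1/\log N\big]\le2\exp\big(-cN^{4/(n+4)}/\log^2N\big).$$
Both $\tilde f$ and $\mathbb E\tilde f$ are $O(N)$-Lipschitz. A union bound over an $N^{-2}$-net of $T$ of polynomial size proves the first estimate.

Every probe lies within $O(N^{-3/(2n)})=o(t)$ of $M$. For the reverse bound, fix $z\in M$ and work with the metric $g$. Choose at least $cN^{1/4}$ vectors $v\in T_zM$ with $|v|\le\frac14N^{-3/(4n)}$ such that all the vectors $\pm v$ are $t$-separated. The balls of radius $t/4$ around the points $\exp_z(\pm v)$ are disjoint. If both balls of a pair contain a sample point, then the midpoint of these sample points is a probe within $t/4+O(|v|^2)\le t/2$ of $z$.

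For the Poisson subsample used in Lemma 1, the pairs are occupied independently, each with probability at least $c(\log N)^{-2n}$. The probability that no pair is occupied is at most $\exp(-N^{1/5})$. A union bound over a $(t/2)$-net of $M$ completes the proof. ∎

### A.2 A Riemannian Geometry Lemma

**Lemma 7.** *Let $R$ and $\kappa$ be as in Section 2.2. Let $\sigma$ be a nonempty finite subset of $B(w,s)$, where $s\le R$. If $B(c,r)$ is a smallest ball that contains $\sigma$, then $d(w,c)^2+\kappa r^2\le s^2$.*

*Proof.* We have $r\le s$, and we may assume that $r>0$.

Suppose first that $d(w,c)\le s$. Some $x\in\sigma$ with $d(c,x)=r$ satisfies $\langle\exp_c^{-1}x,\exp_c^{-1}w\rangle\le0$. Otherwise, moving $c$ toward $w$ would give a smaller enclosing ball. The minimizing geodesic $\gamma:[0,1]\to M$ from $c$ to $x$ stays in $B(w,s)$. The function $\phi=d(w,\gamma(\cdot))^2$ satisfies $\phi'(0)\ge0$, and (3) gives $\phi''\ge2\kappa r^2$. Hence
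$$s^2\ge\phi(1)\ge d(w,c)^2+\kappa r^2.$$

Suppose now that $d(w,c)>s$. Let $w'$ be the point at distance $s$ from $c$ on the minimizing geodesic from $c$ to $w$. For each $x\in\sigma$, the convex ball $B(x,s)$ contains $c$ and $w$, so it contains $w'$. Thus $\sigma\subseteq B(w',s)$. The first case gives $s^2+\kappa r^2\le s^2$, which is a contradiction. ∎
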